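# On Minimax Rates for $L_p$ Depth Classification when the Classes Have Different Values of $p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dutta and Ghosh (2016) proved Bayes risk consistency for classifiers that fit an affinely transformed $l_p$-symmetric density to each class. We study how fast this convergence can be. We consider two equally likely unimodal classes with exponents $1\le p<q<\infty$, in a fixed dimension $d$, with bounded densities and second moments. No smoothness, margin or separation condition is imposed.

For $d=2$, we find the minimax rate of the excess risk for every pair of exponents. It is $n^{-5/12}$ if $1<p\le 2\le q$, and $n^{-2/5}$ if $1<p\le5$ and the exponents lie strictly on the same side of 2. It is $n^{-(p+1)/(3p)}$ if $p>5$. If $p=1$, it is $n^{-(q+1)/(3q)}$ for $q>2$, and $n^{-1/2}$ up to a logarithm for $q\le2$. For $d\ge3$, up to logarithms, the rate is $n^{-1/2}$ if $1<p\le2\le q$, and $n^{-\min\{1/2,\,(q+d-1)/(3q+d-3)\}}$ if $p=1$. All these rates are faster than the rate $n^{-1/3}$ at which the densities can be estimated. One affine invariant classifier attains all the upper bounds without knowing the exponents.

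## 1 Introduction

A depth function orders the points of $\mathbb R^d$ from the centre of a distribution outwards (see, e.g., Zuo and Serfling, 2000). If each class density is a function of the corresponding depth, the Bayes classifier depends on an observation only through its depths. Ghosh and Chaudhuri (2005) and Li, Cuesta-Albertos and Liu (2012) used this fact for elliptic classes. Dutta and Ghosh (2016) extended the approach to densities
$$f(x)=\psi(\|A(x-b)\|_p), \tag{1}$$
which are functions of the $L_p$ depth $[1+\|A(x-b)\|_p]^{-1}$. In their model, each class has its own exponent. They proved Bayes risk consistency, assuming that the exponents belong to a known finite set and that $\sqrt n$-consistent estimates of $A$ and $b$ are available.

In this article, we ask for the best possible rate when the classes are unimodal, that is, when the generators $\psi$ are non-increasing. The minimax $L_1$ rate for a monotone density is $n^{-1/3}$ (see Birgé, 1987), so one expects an excess risk of this order. That is correct when the two exponents are equal. When they differ, the answer depends on them in an unexpected way.

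To see why, note that the data resolve $\psi$ only down to the scale $\delta=n^{-1/3}$. Uncertainty in a shell of this thickness matters only where the two densities are within $\delta$ of each other. If the contours of the classes coincide, this can happen on the whole shell. If two planar contours separate like $|y|^m$ from their point of contact, it happens on a fraction $\delta^{1/m}$ of the shell, which suggests an excess risk $\delta^{1+1/m}$. For example, the identity
$$\tfrac12\{(x+y)^4+(x-y)^4\}=(x^2+3y^2)^2-8y^4$$
exhibits an $l_4$ contour and an ellipse with $m=4$, and suggests the rate $n^{-5/12}$.

We determine how closely concentric linear images of an $l_p$ circle and an $l_q$ circle can touch. We then prove that, in the plane, this order of contact gives the minimax rate over all centres, linear transformations and generators. For $d\ge3$, we find the rate up to logarithms when $1<p\le2\le q$ and when $p=1$. In the latter case a second mechanism appears, in which the centre of one class lies on an axis of the other.

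## 2 Estimation of $L_p$ Depth and of the Class Densities

Fix $d\ge2$ and $M>0$. Let $\mathcal F_p$ be the set of densities (1) with $A$ non-singular, $\psi$ non-increasing, $f\le M$ and $\int|x|^2f(x)\,dx\le M$. We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a set.

Scale $A$ so that $K=\{x:\|Ax\|_p\le1\}$ has volume one, and put
$$r(x)=\|A(x-b)\|_p,\qquad v(x)=r(x)^d .$$
Thus $v(x)$ is the volume enclosed by the depth contour through $x$. The map $v$ carries Lebesgue measure on $\mathbb R^d$ to Lebesgue measure on $(0,\infty)$. So $f=g\circ v$, where $g$ is the density of $v(X)$, and $g$ is non-increasing. Suppose that we have $2n$ observations from $f$, where $n>d$.

### 2.1 Estimation of $p$, $A$ and $b$

Let $P_n$ and $\hat b$ be the empirical measure and the mean of the first $n$ observations. The dispersion matrix determines $A$ only up to an orthogonal factor, so we estimate $p$ and $A$ together by the minimum distance method of Yatracos (1985).

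Let $\mathcal K$ consist of all linear images of $l_p$ balls, $1\le p<\infty$, that have volume one. Write $\|\cdot\|_{K'}$ for the norm with unit ball $K'$. Let $\mathcal C$ be the family of cones $\{x:\|x\|_{K'}<\|x\|_{K''}\}$ with $K',K''\in\mathcal K$. Choose $\hat K\in\mathcal K$ that minimizes
$$D(K')=\sup_{\Gamma\in\mathcal C}\big|P_n(\hat b+\Gamma)-|K'\cap\Gamma|\big|$$
to within $1/n$. The choice is affine equivariant if it is made in the coordinate system defined by the first $d+1$ observations. Put $\hat v(x)=\|x-\hat b\|_{\hat K}^d$.

### 2.2 Estimation of the generator

Evaluate $\hat v$ at the other $n$ observations. Let $\hat g$ be the Grenander (1956) estimate based on these values, that is, the left derivative of the least concave majorant of their empirical distribution function. Put $\hat f=\hat g\circ\hat v$. The following theorem shows that not knowing the contours costs only $n^{-1/2}$.

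**Theorem 1:** *Let $f=g\circ v\in\mathcal F_p$. On a suitable probability space there is a Grenander estimate $\tilde g$, based on $n$ independent observations from $g$, such that $E\|\hat f-\tilde g\circ v\|_1\le Cn^{-1/2}$. The constant depends only on $d$, $p$ and $M$.*

## 3 Classification with $L_p$ Depth

Consider two classes with equal priors, densities $f_1\in\mathcal F_p$ and $f_2\in\mathcal F_q$, and $2n$ training observations each. If $\mathsf d_B$ is the Bayes classifier, the excess risk of a classifier $\mathsf d$ is
$$\mathcal E(\mathsf d)=\tfrac12E\int|f_1-f_2|\,I\{\mathsf d\ne\mathsf d_B\}\,dx .$$
Let $\hat{\mathsf d}$ assign $x$ to the class with the larger value of $\hat f_j(x)$. It is affine invariant and does not use $p$, $q$ or $M$. Taking suprema over $\mathcal F_p\times\mathcal F_q$, define
$$\mathcal R_n=\inf_{\mathsf d}\sup\mathcal E(\mathsf d),\qquad \hat{\mathcal R}_n=\sup\mathcal E(\hat{\mathsf d}).$$
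From now on, $M$ is at least a constant $M_0(d,p,q)$, and $c,C$ denote positive constants depending only on $d,p,q,M$. For $p=q$, both risks are of order $n^{-1/3}$ (see the end of the Appendix).

### 3.1 Bivariate classes

**Theorem 2:** *Let $d=2$ and $1\le p<q<\infty$. Define*
$$m=\begin{cases}\max\{2,q\}&\text{if }p=1,\\ 4&\text{if }1<p\le2\le q,\\ \max\{5,p\}&\text{if }1<p<q<2\text{ or }2<p<q.\end{cases}$$
*If $m>2$, then*
$$c\,n^{-(m+1)/(3m)}\le\mathcal R_n\le\hat{\mathcal R}_n\le C\,n^{-(m+1)/(3m)} .$$
*If $m=2$, the same holds with an extra factor $\log n$ on the right.*

The rate is discontinuous in the exponents. For $q=4$, it is $n^{-5/12}$ when $p\le2$, then $n^{-2/5}$ when $2<p<4$, and $n^{-1/3}$ when $p=4$. Dutta and Ghosh (2016) simulated bivariate classes with exponents $\{1,2\}$, $\{2,4\}$ and $\{1,8\}$. The minimax rate exponents for these three pairs are $1/2$, $5/12$ and $3/8$.

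### 3.2 Higher dimensions

**Theorem 3:** *Let $d\ge3$ and $1\le p<q<\infty$. Define*
$$\gamma=\frac12\quad\text{if }1<p\le2\le q,\qquad\qquad\gamma=\min\Big\{\frac12,\ \frac{q+d-1}{3q+d-3}\Big\}\quad\text{if }p=1 .$$
*In these two cases,*
$$c\,n^{-\gamma}\le\mathcal R_n\le\hat{\mathcal R}_n\le C\,n^{-\gamma}\log^2n .$$
*If $2<p<q$, then $\mathcal R_n\ge c\,n^{-(p+d-1)/(3p)}$.*

For instance, when $d\ge3$, an elliptic class can be classified against an $l_q$-symmetric class at nearly the parametric rate, for every finite $q\neq2$. The last assertion shows that this cannot be done for all pairs, since it fails when $p>2(d-1)$.

### 3.3 Comparison with earlier results

The lower bounds hold for every classifier, even if the exponents, centres and matrices are known. They use continuous, everywhere positive densities, as required in Theorem 3 of Dutta and Ghosh (2016). That theorem does not assume unimodality, but it gives no rate. Our upper bounds need neither a finite set of exponents nor an assumed estimate of $A$.

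Yang (1999) showed that, over many nonparametric classes, classification is as hard as estimating the conditional class probabilities. Faster rates are usually obtained from a margin condition (see, e.g., Mammen and Tsybakov, 1999; Audibert and Tsybakov, 2007). Here no such condition holds uniformly, because both densities can be constant and nearly equal on a common ball.

The closest work on rates that we know is that of Xu and Samworth (2021), who also fit a shape constrained generator after estimating the contours. For log-concave densities with known homothetic contours, their Hellinger bound yields a plug-in excess risk of order $n^{-2/5}$. We assume only monotonicity, and our gain over $n^{-1/3}$ cannot come from a bound on the density error. For elliptic classes, Zabolotnii (2026) estimates the radial discriminant function directly.

Some questions remain open. For $d\ge3$, we have not found the rate when both exponents lie in $(1,2)$ or both lie in $(2,\infty)$. We have not determined the logarithmic factors, and we make no claim about the cost of computing $\hat K$.

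## Appendix: Proofs and Mathematical Details

Sums over $L$, $R$ and $\rho$ run over integer powers of 2, and $\sigma$ denotes surface measure. We use three known results.

**(T1)** If $|\phi^{(k)}|\ge\lambda$ on an interval, the subset on which $|\phi|\le\delta$ has length at most $C_k(\delta/\lambda)^{1/k}$ (see, e.g., Carbery, Christ and Wright, 1999).

**(T2)** The real exponential field is o-minimal (Wilkie, 1996). So a family of sets described by one first order formula in $+,\times,<,\exp$, with varying real parameters, is a Vapnik–Chervonenkis class (Laskowski, 1992). Its members have a bounded number of connected components (van den Dries, 1998). By the Cauchy–Crofton formula, a member that is a $k$-dimensional $C^1$ manifold inside a ball of radius $s$ has $k$-dimensional volume at most $Cs^k$.

**(T3)** Let $\phi_0$ be real analytic near $0\in\mathbb R^2$, with $\phi_0(0)=0$ and $\nabla\phi_0(0)=0$. Suppose that $|\{|\phi_0|\le\delta\}|\le C\delta^{1/2}$ in a neighbourhood of $0$. Fix a small complex ball around $0$. Then there are a real neighbourhood of $0$ and a constant for which the same bound holds for every real analytic $\phi$ whose holomorphic extension is uniformly close enough to $\phi_0$ on that ball. This is a case of Karpushkin's stability theorem (see the introduction of Greenblatt, 2011).

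We first note that the parameters lie in a compact set. If $f\in\mathcal F_p$, then $|b|^2\le M$. The direction of $X-b$ is independent of $r(X)$, so $E|X-b|^2=c\,\|A^{-1}\|_F^2\,Er(X)^2$. Since $g\le M$, we have $Er(X)^2\ge c$. As $|\det A|$ is fixed, it follows that $\|A\|$, $\|A^{-1}\|$ and $Er(X)^2$ are at most $C$. Monotonicity then gives $g(u)\le Cu^{-1-2/d}$.

**Proof of Theorem 1:** Let $v'(x)=\|x-b'\|_{K'}^d$ with $K'\in\mathcal K$. For a non-increasing density $g_0$, put $u_y=|\{g_0>y\}|$. Integrating over level sets and using Hölder's inequality, we get
$$\begin{aligned}\|g_0\circ v-g_0\circ v'\|_1&\le\int_0^{g_0(0+)}\big(u_y|K\triangle K'|+C|b-b'|u_y^{1-1/d}\big)dy\\&\le|K\triangle K'|+C|b-b'|\,g_0(0+)^{1/d}.\end{aligned}\tag{2}$$
For every cone $\Gamma$, we have $P(X-b\in\Gamma)=|K\cap\Gamma|$. The translates of members of $\mathcal C$ form a Vapnik–Chervonenkis class by (T2), and $E|\hat b-b|\le Cn^{-1/2}$. So (2) with $K'=K$ gives $ED(K)\le Cn^{-1/2}$. For $\Gamma=\{\|x\|_K<\|x\|_{\hat K}\}$,
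$$|K\triangle\hat K|=2(|K\cap\Gamma|-|\hat K\cap\Gamma|)\le4D(K)+2/n .$$
Hence $E|K\triangle\hat K|$ and $E\|g\circ v-g\circ\hat v\|_1$ are at most $Cn^{-1/2}$.

Given the first half of the sample, the law of $\hat v(X)$ is within $\frac12\|g\circ v-g\circ\hat v\|_1$ of $g$ in total variation. So we can couple the $n$ values used for $\hat g$ with a sample from $g$, independent of the first half, so that the expected fraction of disagreements is at most $Cn^{-1/2}$. Let $\tilde g$ be the Grenander estimate of this sample.

The Grenander estimate of a finite measure $\mu$ is
$$u\mapsto\inf_{0\le t<u}\ \sup_{t'\ge u}\ \mu(t,t']/(t'-t).\tag{3}$$
It is monotone in $\mu$ and preserves total mass. Comparing both empirical measures with their common part, as in Crandall and Tartar (1980), gives $E\|\hat g-\tilde g\|_1\le Cn^{-1/2}$.

Finally, if $U_n$ is a uniform empirical distribution function, $U_n(t)/t$ is a reverse martingale. Hence $P\{\tilde g(0+)>My\}\le1/y$, and $E\tilde g(0+)^{1/d}\le C$. By (2) and independence, $E\|\tilde g\circ\hat v-\tilde g\circ v\|_1\le Cn^{-1/2}$. Since $\|\hat f-\tilde g\circ\hat v\|_1=\|\hat g-\tilde g\|_1$, the result follows. $\Box$

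A *configuration* is a pair $r_j(x)=\|A_j(x-b_j)\|_{p_j}$, $j=1,2$, with $\{p_1,p_2\}=\{p,q\}$ in either order, and with $A_j$ and $b_j$ normalized and bounded as above. Let $\Lambda(w,L)$ be the supremum, over configurations, of the volume of
$$U=\bigcup_{k=1}^L\{x:v_1(x)\in I_k,\ r_2(x)\in J_k\}.$$
Here the $I_k\subset(0,1]$ are disjoint intervals of length at most $w$, and the $J_k$ are disjoint intervals. Clearly $\Lambda(w,L)\le\min\{1,Lw\}$. Define
$$S(z)=\sum_{L\ge1}L^{-1}\Lambda(L^2/z,L).$$
The *contribution* of a region $W$, which may depend on the configuration, is obtained by replacing $U$ with $U\cap W$.

**Lemma 1:** If $0<\gamma\le1/2$, $\nu\ge0$ and $S(z)\le Cz^{-\gamma}\log^\nu(e+z)$ for $z\ge1$, then $\hat{\mathcal R}_n\le Cn^{-\gamma}\log^\nu n$.

**Proof of Lemma 1:** Since $S\le2$, the hypothesis also holds for $z<1$. Put $\Delta=|f_1-f_2|$ and $e_j=\tilde g_j-g_j$. Where $\hat{\mathsf d}\ne\mathsf d_B$, we have $\Delta\le\sum_j|\hat f_j-f_j|$. By Theorem 1,
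$$\mathcal E(\hat{\mathsf d})\le Cn^{-1/2}+\sum_{j=1}^2\int\Delta(x)\,P\{|e_j(v_j(x))|\ge\Delta(x)/4\}\,dx .$$
It is enough to treat $j=1$. Formula (3), the reverse martingale property and Chernoff's bound give, for $t<u<t'$ and $y,h>0$,
$$\begin{aligned}P\{\tilde g_1(u)\ge y+h\}&\le e^{-n(u-t)h^2/(2y+h)}&&\text{if }g_1\le y\text{ on }(t,\infty),\\ P\{\tilde g_1(u)\le y-h\}&\le e^{-n(t'-u)h^2/(2y)}&&\text{if }g_1\ge y\text{ on }(0,t').\end{aligned}\tag{4}$$

Split the range of $v_1$ into $T_1=(0,1]$ and $T_R=(R/2,R]$, $R\ge2$. Let $H_R=C_1R^{-1-2/d}$, with $C_1\ge\max\{1,M\}$ so large that $g_1\le H_R$ on $(R/4,\infty)$. Put $\mu_R=RH_R$. The concave majorant lies above the empirical distribution function, so $E\int_u^\infty|e_1|\le2\int_u^\infty g_1$. Therefore the sets $T_R$ with $n\mu_R<1$ together contribute at most $C/n$. Fix one of the others, and write $H=H_R$.

Where $\Delta>8H$, the event $|e_1|\ge\Delta/4$ implies $\Delta\le8(\tilde g_1-H)_+$. For $R=1$, the integral of $(\tilde g_1-H)_+$ is at most the Kolmogorov distance between the empirical and true distribution functions. For $R\ge2$, its integral over $T_R$ is at most $R(\tilde g_1(R/2)-H)_+$, and (4) applies with $t=R/4$. In both cases the expected contribution is at most $C(\mu_R/n)^{1/2}$.

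Next consider the region $8h<\Delta\le16h$, where $h=H/L$ and $L\ge2$. For $0\le k\le L$, define the intervals
$$I_k=\{u\in T_R:kh\le g_1(u)<(k+1)h\},$$
$$J_k=\{r:(k-16)h\le g_2(r^d)<(k+17)h\}.$$
In this region, $v_1\in I_k$ implies $r_2\in J_k$. If $u\in I_k$ is at distance $t$ from the nearer endpoint of $I_k$, then (4) gives
$$P\{|e_1(u)|>2h\}\le2e^{-cnth^2/H}\le C\sum_{i\ge0}e^{-c2^i}I\{t\le Rw_i\},\qquad w_i=\frac{2^iL^2}{n\mu_R}.$$
The $J_k$ are disjoint within each residue class of $k$ modulo 33. Dilation by $R^{-1/d}$ takes a configuration to a configuration. Treating left and right endpoints separately, we see that the part of the region where $t\le Rw_i$ has volume at most $66R\,\Lambda(w_i,L)$. Summing over $L$ and $i$ gives at most
$$C\mu_R\sum_{i\ge0}e^{-c2^i}S(2^{-i}n\mu_R)\le C\mu_R^{1-\gamma}n^{-\gamma}\log^\nu n .$$
Since $\mu_R=C_1R^{-2/d}$, all these bounds are summable over $R$. $\Box$

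**Lemma 2:** Let $0<a\le1$. Suppose that, for all configurations, all $s\le1$ and all intervals $J$,
$$\sigma(W\cap\{r_1=s,\ r_2\in J\})\le Bs^\theta(|J|/s)^a.\tag{5}$$
Then, for $\rho\le1$,
$$|U\cap W\cap\{\rho/2<r_1\le\rho\}|\le CB\rho^{\theta-d+1}\min\{Lw,\rho^d\}^{1-a}\min\{w,\rho^d\}^a.\tag{6}$$
Suppose further that $B\le C$, that $a\le1/2$, and that either $\theta=d-1$, or $d=2$ and $\theta=a$. Then $W$ contributes at most $Cz^{-(1+a)/3}$ to $S(z)$, with an extra factor $\log(e+z)$ if $a=1/2$.

**Proof of Lemma 2:** Restrict $I_k$ and $J_k$ to the ranges of $v_1$ and $r_2$ on the shell. Then $\sum_k|J_k|\le C\rho$. Integrating (5) over the contours bounds the volume by $CB\rho^{\theta-d+1}\sum_k|I_k|(|J_k|/\rho)^a$. Hölder's inequality gives (6).

In either special case, the sum of (6) over $\rho$ is at most $Cw^a\min\{1,Lw\}^{(1-a)/2}$. With $w=L^2/z$, the resulting bounds for the terms of $S(z)$ grow like $L^{(1+a)/2}$ up to $L=z^{1/3}$, where they equal $Cz^{-(1+a)/3}$. From there to $L=z^{1/2}$, they vary like $L^{2a-1}$. The remaining terms sum to at most $2z^{-1/2}$. $\Box$

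Call $x_0\neq0$ *regular* for the norm $\|A\cdot\|_p$ if $p=2$ or if no coordinate of $Ax_0$ vanishes. Otherwise call it *singular*. The next lemma is the source of the numbers 4 and 5. Its proof is a computation of the kind used in centro-affine differential geometry.

**Lemma 3:** Let $1<p<q$, $N_1=\|A_1\cdot\|_p$ and $N_2=\|A_2\cdot\|_q$, with arbitrary non-singular matrices. Suppose that their unit spheres have the same tangent space $\mathcal T$ at a common point $x_0$, regular for both. For $y\in\mathcal T$, write $(N_2-N_1)(x_0+y)=P_2(y)+P_3(y)+\cdots$, with $P_k$ homogeneous of degree $k$.

(i) If $p\le2\le q$, $P_2=0$, $y\ne0$ and $\nabla P_3(y)=0$, then $P_4(y)\ne0$.

(ii) If $d=2$ and $(p-2)(q-2)>0$, then $P_2,\dots,P_5$ do not all vanish.

(iii) If $d=2$, one can choose $A_1,A_2,x_0$ so that $P_2=P_3=0$. If $(p-2)(q-2)>0$, one can also arrange that $P_4=0$.

**Proof of Lemma 3:** Consider one norm $N=\|A\cdot\|_p$. After a rotation if $p=2$, all coordinates of $Ax_0$ are non-zero. Let $Y$ take the value $\sqrt{p-1}\,(Ay)_k/(Ax_0)_k$ with probability $|(Ax_0)_k|^p$. This identifies $\mathcal T$ with the space of all centred random variables on $d$ points. Near $y=0$,
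$$N(x_0+y)=\big\{E(1+Y/\sqrt{p-1})^p\big\}^{1/p}.$$
The second derivative in the direction $y$ is $EY^2$. When it equals one, the third and fourth derivatives are
$$\kappa=\frac{p-2}{\sqrt{p-1}}EY^3,\qquad D_4=\frac{(p-2)(p-3)}{p-1}EY^4-3(p-1).$$

(i) Let $V$ be the squared norm of the functional $\nabla^3N[y,y,\cdot]$ on $\mathcal T$, with respect to the inner product $\nabla^2N$. Then $V=(p-2)^2(EY^4-1)/(p-1)$. Hence
$$D_4-V+3=-\frac{p-2}{p-1}\,(EY^4+2p-1),$$
which has the sign of $2-p$. Under the hypotheses of (i), the two norms have the same inner product and the same $V$. Their values of $D_4$ therefore differ.

(ii) Let $d=2$, and write $N(t)=N(x_0+ty)$ with $EY^2=1$. The two values of $Y$ have sum $EY^3$ and product $-1$. For $p\neq2$, differentiation gives
$$N''=N^{1-2p}\Big(1+\frac{\kappa t}{p-2}-\frac{t^2}{p-1}\Big)^{p-2}.$$
Since $\log N=t^2/2+\kappa t^3/6+O(t^4)$, we obtain
$$\log(N^3N'')=\kappa t+c_2(p)t^2+c_3(p)t^3+O(t^4),$$
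where
$$c_2(p)=-\frac{p(p-2)}{p-1}-\frac{\kappa^2}{2(p-2)},\qquad c_3(p)=\frac{\kappa}{p-1}+\frac{\kappa^3}{3(p-2)^2}-\frac{(p-2)\kappa}3 .$$
Suppose that $P_2=P_3=0$, so that both norms have the same $\kappa$. Put $\alpha=(p-1)(q-1)$ and $\beta=(p-2)(q-2)>0$. Then
$$c_2(p)-c_2(q)=(q-p)\Big(1+\frac1\alpha-\frac{\kappa^2}{2\beta}\Big).$$
So $P_4=0$ exactly when $\kappa^2=2\beta(1+1/\alpha)$. At such a value,
$$c_3(p)-c_3(q)=\frac{\kappa\,(q-p)\,pq\,(\alpha-1)}{3\alpha\beta}.$$
This is non-zero, because $\beta>0$ implies $\alpha\neq1$. Thus $P_5\ne0$.

(iii) The skewness of a two-point distribution takes every real value. So $\kappa=0$ is always available, and every $\kappa$ is available when the exponent is not 2. Take $\kappa=0$ for the first assertion, and the value found in (ii) for the second. Apply to each norm the linear map sending its pair $(x_0,y)$ to the standard basis. $\Box$

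For $d=2$, let $\Omega$ be the set of points close to an axis of each class:
$$\Omega=\{x:\min_k|(A_j(x-b_j))_k|<\eta\,r_j(x)\text{ for }j=1,2\}.$$

**Lemma 4:** Let $d=2$, $1<p<q$, $(p-2)(q-2)>0$ and $m=\max\{5,p\}$. If $\eta$ is a small enough constant, then $\sigma(\Omega\cap\{r_1=s,\ r_2\in J\})\le C|J|^{1/m}$ for all $s\le1$.

**Proof of Lemma 4:** We may take $J=[t-\delta,t]$ with $t\le C$. If $\delta\ge c\eta t$, the set lies on a convex curve inside a disc of radius $C\delta/\eta$, and the bound follows. So assume that $\delta<c\eta t$.

Fix one half-axis for each class. Up to a signed permutation of coordinates, the corresponding arcs of $\{r_1=s\}$ and $\{r_2=t\}$ are
$$\tau\mapsto b_j+s_jA_j^{-1}(\tau,H_j(\tau)),\qquad H_j(\tau)=(1-|\tau|^{p_j})^{1/p_j},\qquad|\tau|<2\eta,$$
where $s_1=s$ and $s_2=t$. Suppose that their tangents at $\tau=0$ make an angle of at least $\pi/8$. Then $r_2$ changes at a rate at least $c$ along the boundedly many relevant pieces of the first arc, and the length is at most $C\delta$.

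Otherwise both arcs are graphs, with slopes at most one, over a common line. Call the functions $F$ and $G$, where $F$ belongs to the exponent $p$. By radial projection from $b_2$, each point of our set is within $C\delta$ of the part $|\tau|<\eta$ of the second arc. So both functions are defined at its abscissa, and $|F-G|\le C\delta$ there.

Let $s_*\le C$, $A$ and $H$ refer to the arc of $F$. Its abscissa has derivative $s_*(a_1+a_2H')$ with respect to $\tau$, where $|a_1|\asymp1$ and $|a_2|\le C$. Therefore
$$F''=\frac{\pm H''}{s_*|\det A|\,(a_1+a_2H')^3}=\frac{a_3}{s_*}|\tau|^{p-2}(1+\varepsilon(\tau)),\qquad|a_3|\asymp1 .$$
On each side of zero, $\varepsilon$ is a convergent power series in $|\tau|^{p-1}$ and $|\tau|^p$ with no constant term. Put $\lambda=s_*a_1\tau$. Uniformly as $\eta\to0$,
$$\lambda F'''/F''\to p-2,\qquad\lambda^2F^{(4)}/F''\to(p-2)(p-3).\tag{7}$$
The same calculation for $G$ gives $G''G^{(4)}/(G''')^2\to(q-3)/(q-2)$, whatever the radius of its arc.

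Suppose that $|\lambda|^{k-2}|F^{(k)}-G^{(k)}|\le c|F''|$ for all of $k=2,3,4$, with $c$ small. Then (7) would force $G''G^{(4)}/(G''')^2$ to be near $(p-3)/(p-2)$, a contradiction. So, except at the two axis points, some $k\in\{2,3,4\}$ satisfies
$$|F^{(k)}-G^{(k)}|\ge c\,s_*|\tau|^p/|\lambda|^k .$$
By (T2), each of these conditions holds on a bounded number of intervals. Applying (T1) where $|\tau|\asymp\rho$, and using $m\ge p$ and $m>4$, we bound the length by
$$C\sum_{\rho\le1}s_*\rho\min\Big\{1,\Big(\frac{\delta}{s_*\rho^m}\Big)^{1/4}\Big\}\le Cs_*(\delta/s_*)^{1/m}\le C\delta^{1/m}.\qquad\Box$$

**Lemma 5:** Let $1<p<q$. If $d=2$, put $a=1/m$ with $m$ as in Theorem 2. If $d\ge3$, assume that $p\le2\le q$ and put $a=1/2$. There is a constant $C_0$ such that (5) holds for $W=\{r_1\ge C_0|b_1-b_2|\}$, with $\theta=d-1$ and $B=C$.

**Proof of Lemma 5:** Translate and rescale so that $b_1=0$ and $s=1$. Then $|b_2|\le1/C_0$. Write $N_j=\|A_j\cdot\|_{p_j}$ and $J=[t-\delta,t+\delta]$, where we may take $t\asymp1$.

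By compactness, it suffices to prove a local statement. Fix $A_1,A_2$ and a point $x_0$ with $N_1(x_0)=1$, and put $t_0=N_2(x_0)$. We must bound the surface measure near $x_0$, uniformly for parameters near $(A_1,A_2,b_2,t)=(A_1,A_2,0,t_0)$.

Let $\mathcal T$ be the tangent space of $\{N_1=1\}$ at $x_0$. Parametrize the contour by $x/N_1(x)$, where $x=x_0+y$ and $y\in\mathcal T$. The condition $r_2\in J$ implies $|\phi(y)|\le C\delta$, where
$$\phi(y)=t^{-1}N_2\big(x-N_1(x)b_2\big)-N_1(x).$$
At the fixed parameters, $\phi$ is $\phi_0=N_2/t_0-N_1$. Both norms are $C^1$, so if $\nabla\phi_0(0)\ne0$ we get the bound $C\delta$. Otherwise the two spheres are tangent at $x_0$, and there are three cases.

*Case 1: $x_0$ is singular for both norms, and the exponents are on the same side of 2.* Then $d=2$, and Lemma 4 applies.

*Case 2: $x_0$ is singular for some $N_j$, and Case 1 does not hold.* If it is singular for both, let $j$ correspond to $p<2$. Choose $e\in\mathcal T$ so that $A_je$ is the indicator vector of the zero coordinates of $A_jx_0$. With $e'=e-(\partial_eN_1)b_2$,
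$$\partial_e^2\phi=t^{-1}\nabla^2N_2[e',e']-(1+t^{-1}\langle\nabla N_2,b_2\rangle)\,\nabla^2N_1[e,e].$$
Let the point and the parameters approach the fixed ones. If $p_j<2$, the Hessian term of $N_j$ tends to infinity, while the other stays bounded. If $p_j>2$, it tends to zero, while the other has a positive limit.

So $\partial_e^2\phi$ has constant sign and modulus at least $c$, except at finitely many points on each line parallel to $e$. Since $\partial_e\phi$ is continuous, $\phi$ is strongly convex or strongly concave on these lines. Fubini's theorem gives the bound $C\delta^{1/2}$.

*Case 3: $x_0$ is regular for both norms.* Now $\phi$ is jointly analytic in $y$ and the parameters. If $d=2$, Lemma 3 shows that a derivative of $\phi_0$ of order at most $m$ is non-zero, and (T1) applies. If $d\ge3$ and $P_2\neq0$, then (T1) gives $C\delta^{1/2}$.

It remains to consider $d\ge3$ and $P_2=0$. We find a plane in $\mathcal T$ on which $\phi_0$ satisfies the hypothesis of (T3).

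- If $P_3=0$, then $|\phi_0(y)|\ge c|y|^4$ near zero by Lemma 3(i), and any plane will do.
- If $P_3$ is not the cube of a linear form, the same is true on some plane. Indeed, a function that is linear on every plane is linear. On such a plane, put $P=P_3$ and $(k_1,k_2)=(1/3,1/3)$.
- If $P_3$ is a non-zero cube, choose a plane with coordinates in which $P_3=y_1^3$. By Lemma 3(i), the coefficient $c_4$ of $y_2^4$ is non-zero. Put $P=y_1^3+c_4y_2^4$ and $(k_1,k_2)=(1/3,1/4)$.

In the last two cases, the Hessian matrix of $P$ vanishes only at the origin. Also, $\rho^{-1}\phi_0(\rho^{k_1}y_1,\rho^{k_2}y_2)\to P$ in $C^2$ on a fixed annulus as $\rho\to0$. Applying (T1) on this annulus and rescaling gives
$$|\{|\phi_0|\le\delta\}|\le C\sum_{\rho\le1}\rho^{k_1+k_2}(\delta/\rho)^{1/2}\le C\delta^{1/2}$$
near the origin, since $k_1+k_2>1/2$. Now apply (T3), treating the parameters and the other $d-3$ coordinates as the perturbation, and integrate over those coordinates. $\Box$

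Lemma 3 says nothing about contours whose centres are far apart. For these we average over the radius.

**Lemma 6:** Under the assumptions of Lemma 5, let $W=\{r_1<C_0|b_1-b_2|\}$, with $\Omega$ removed if $d=2$ and $p>2$. Then $W$ contributes at most $Cz^{-1/2}\log^2(e+z)$ to $S(z)$.

**Proof of Lemma 6:** Let $\omega(x)$ be the sine of the angle between $\nabla r_1(x)$ and $\nabla r_2(x)$. We first show that, for $0<\lambda\le1$,
$$|W\cap\{\omega\le\lambda\}|\le C\lambda\log(e/\lambda).\tag{8}$$
Since $|b_1-b_2|\le C$, we may rescale so that $|b_1-b_2|=1$.

Each $x\in W$ has an index $i$ such that either $p_i\le2$, or all coordinates of $A_i(x-b_i)$ have modulus at least $\eta r_i(x)$. The direction of $A_i(x-b_i)$ is recovered from the normal to the $l_{p_i}$ sphere by the coordinatewise map $\zeta\mapsto\operatorname{sgn}(\zeta)|\zeta|^{1/(p_i-1)}$. In either situation this map is Lipschitz on the relevant unit vectors. So two points $x,x'$ with the same index satisfy
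$$\sin\angle(x-b_i,x'-b_i)\le C\sin\angle(\nabla r_i(x),\nabla r_i(x')).$$
Let $j\ne i$, and suppose that $x=b_j+tu$ and $x'=b_j+t'u$ lie on one ray, with $|u|=1$. The gradient $\nabla r_j$ is constant on this ray. If $\omega\le\lambda$ at both points, we obtain
$$|t-t'|\,|(b_j-b_i)\wedge u|=|(x-b_i)\wedge(x'-b_i)|\le C\lambda .$$
Integrating $\min\{1,\lambda/|(b_j-b_i)\wedge u|\}$ over the unit sphere proves (8).

On $\{r_1=s,\ \omega>\lambda\}$, the tangential gradient of $r_2$ has norm at least $c\lambda$. The level sets of $r_2$ there have $(d-2)$-dimensional volume at most $Cs^{d-2}$, by (T2). The coarea formula gives (5) for $\{\omega>\lambda\}$, with $a=1$, $\theta=d-1$ and $B=C/\lambda$.

For $w\le1$, summing (6) bounds this part of $|U|$ by $C\lambda^{-1}w\log(e/w)$. Taking $\lambda=w^{1/2}$ and using (8), we get $|U\cap W|\le Cw^{1/2}\log(e/w)$. Now put $w=L^2/z$ and sum over $L$. $\Box$

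**Lemma 7:** Let $p=1<q$, $\bar q\ge\max\{q,2,d-1\}$ and $a=(d-1)/\bar q$. Then $\sigma\{r_1=s,\ r_2\in J\}\le C|J|^a$ for all $s\le1$.

**Proof of Lemma 7:** We may assume that $\delta=|J|\le1$. Let $r$ be the member of the configuration with exponent $q$. On a hyperplane $\Pi$, let $t_0=\min r$ and $V(y)=\sigma\{x\in\Pi:r(x)\le t_0+y\}$, for $t_0+y\le C$.

The $l_q$ norm is uniformly convex of power type $\max\{q,2\}$ (see Hanner, 1956). So this set has diameter at most $Cy^{1/\bar q}$, and $V(y)\le Cy^a$. Convexity of $r$ also gives $V(y')\ge(y'/y)^{d-1}V(y)$ for $0\le y'\le y$. With $V=0$ for negative arguments, it follows that
$$V(y)-V(y-C\delta)\le Cy^a\min\{1,\delta/y\}\le C\delta^a .$$

Thicken $\{r_1=s,\ r_2\in J\}$ radially outwards to $s\le r_1\le s+\delta$. The volume obtained is at least $c\delta$ times the surface measure. On this set, both $r_1$ and $r_2$ lie in intervals of length $C\delta$. The condition on the $l_1$ norm confines it to $2^d$ slabs of width $C\delta$. Integrating the last display across each slab bounds the volume by $C\delta^{1+a}$. $\Box$

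In the lower bounds, it is convenient not to normalize the volume of the unit balls.

**Lemma 8:** (i) For all $p,q$, we have $\mathcal R_n\ge cn^{-1/2}$.

(ii) Let $f_1=\psi_1(r_1)$ and $f_2$ be unimodal densities with exponents $p$ and $q$. Suppose that their suprema, their second moments, $|b_1|$ and $\|A_1^{\pm1}\|$ are bounded in terms of $d,p,q$. Let $s\le1$, and suppose that $\psi_1\asymp1$ and $-\psi_1'\ge c/s$ on $(s,2s)$. Let $L$ be an integer with $L^3\ge ns^d$. Suppose that $|f_1-f_2|\le c_0/L$ on $Q=\Gamma\cap\{s\le r_1\le2s\}$, where $\Gamma$ is a cone with vertex $b_1$ and $c_0$ is a small enough constant. Then $\mathcal R_n\ge c|Q|/L$.

(iii) Let $N_1=\|A_1\cdot\|_p$ and $N_2=\|A_2\cdot\|_q$. Suppose that, for small $\delta$, the unit vectors with $|N_2/N_1-1|\le\delta$ have measure at least $c\delta^a$. Then $\mathcal R_n\ge cn^{-(1+a)/3}$.

**Proof of Lemma 8:** (i) Take continuous, positive, unimodal densities centred at zero as follows. The density $f_2$ equals a constant $c_1$ near zero. The densities $f^+$ and $f^-$ have the same $l_p$ contours, and equal $3c_1/2$ and $c_1/2$ near zero. Let $f_1=(\frac12\pm\epsilon)f^++(\frac12\mp\epsilon)f^-$, with $\epsilon=cn^{-1/2}$.

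The two choices have squared Hellinger distance $O(\epsilon^2)$, and $f_1-f_2=\pm c_1\epsilon$ on a fixed ball. Le Cam's two-point bound gives the result.

(ii) Divide $[s^d,(2s)^d]$ into $L$ intervals $[u_k,u_k+\lambda)$. For $\xi\in\{-1,1\}^L$, put
$$\psi_\xi(r)=\psi_1(r)+\frac{4c_0}L\sum_k\xi_k\sin\Big(\frac{2\pi(r^d-u_k)}\lambda\Big)I\{u_k\le r^d<u_k+\lambda\}.$$
Each perturbation is continuous, has integral zero over $\mathbb R^d$, and has slope at most $Cc_0/s$. So $\psi_\xi(r_1)\in\mathcal F_p$ if $c_0$ is small and $M_0$ is large. Changing one sign gives a squared Hellinger distance at most $Cc_0^2s^d/L^3\le1/n$.

The part of $Q$ where the $k$-th sine term has modulus at least $1/2$ has volume $2|Q|/(3L)$. There, $\psi_\xi(r_1)-f_2$ has modulus at least $c_0/L$, and its sign changes with $\xi_k$. Assouad's lemma (see, e.g., Tsybakov, 2009) gives $\mathcal R_n\ge cL\cdot(|Q|/L)\cdot L^{-1}$.

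(iii) Take $f_j=\psi_j(N_j)$ with $\psi_j(r)=c_1e^{-r}+a_j(1-r)_+$, where $c_1$ is small and $a_j>0$ makes $f_j$ a density. These generators are Lipschitz and agree on $[1,\infty)$. Apply (ii) with $s=1$, $L=\lceil n^{1/3}\rceil$ and $\Gamma=\{|N_2/N_1-1|\le c/L\}$. $\Box$

**Proof of Theorem 2:** If $p=1$, Lemma 7 with $\bar q=m$ gives (5) on the whole plane, with $\theta=a=1/m$. Lemmas 2 and 1 give the upper bound.

If $p>1$, cover the plane by the region of Lemma 5, the region of Lemma 6 and, when $p>2$, the set $\Omega$. By Lemmas 2, 4 and 5, the first and the third contribute at most $Cz^{-(m+1)/(3m)}$ to $S(z)$. The second contributes at most $Cz^{-1/2}\log^2(e+z)$, which is of smaller order because $m\ge4$. Now apply Lemma 1.

For the lower bound, Lemma 8(iii) shows that it is enough to find norms with $N_2-N_1=O(|y|^m)$ along a tangent line at a common point. If $p=1$, let the interior of an edge of the parallelogram touch the $l_q$ circle, at an axis point if $q>2$ and at a regular point otherwise. If $p>5$, take $A_1=A_2=I$ and an axis point. In all remaining cases $m$ is 4 or 5, and Lemma 3(iii) provides the norms. $\Box$

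**Proof of Theorem 3:** If $1<p\le2\le q$, Lemmas 2, 5 and 6 give $S(z)\le Cz^{-1/2}\log^2(e+z)$. The result follows from Lemmas 1 and 8(i). If $2<p<q$, apply Lemma 8(iii) with $A_1=A_2=I$, where the directions near an axis give $a=(d-1)/p$.

Now let $p=1$. Put $\bar q=\max\{q,d+1\}$, $a=(d-1)/\bar q$ and $\beta=(1+a)(d-1)/d$. Since $\bar q\ge d+1$ and $d\ge3$,
$$a\le\beta/2,\qquad1+a-3\beta/2\le0,\qquad\gamma=\beta/(3\beta-2a).$$
Split $S(z)$ according to $L$ and the shell $\rho/2<r_1\le\rho$. The terms with $L>z^{1/2}$ or $\rho^d<1/z$ sum to $O(z^{-1/2})$. There are $O(\log^2(e+z))$ other terms.

For one of these, put $w=L^2/z$ and $y=\min\{Lw,\rho^d\}/L\le w$. The term is trivially at most $y$. By Lemma 7, (6) and $\rho^d\ge Ly$, it is also at most
$$CL^{-1}(Ly)^{1-\beta}w^a=Cy^{1-\beta}w^{a-\beta/2}z^{-\beta/2}\le Cy^{1+a-3\beta/2}z^{-\beta/2}.$$
Use the first bound if $y\le z^{-\gamma}$ and the second otherwise. Each term is then at most $Cz^{-\gamma}$, and Lemma 1 gives the upper bound.

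For $q\le d+1$, the lower bound is Lemma 8(i). For $q>d+1$, let $\chi$ equal 2 on $(-\infty,1]$, equal 1 on $[2,\infty)$, and be linear in between. For $s\le1$, define
$$r_2(x)=\|x+(1,0,\dots,0)\|_q,\qquad\psi_2(r)=c_2e^{-r}\chi\Big(\frac{r-1}s\Big),\qquad\psi_1(r)=\psi_2(1+r),$$
where $c_2\asymp1$ makes $f_2=\psi_2(r_2)$ a density. Fix $A_0$ such that $\|A_0x\|_1=x_1$ on an open cone. Put $r_1(x)=\|A_0(x_1,\lambda x_2,\dots,\lambda x_d)\|_1$, where $\lambda\asymp1$ makes $f_1=\psi_1(r_1)$ a density.

Let $\Gamma$ be the cone on which $r_1=x_1$, and let $Q=\Gamma\cap\{s\le r_1\le2s\}$. Then $|Q|\asymp s^d$. On $Q$ we have $r_2=1+r_1+O(s^q)$, and so $|f_1-f_2|\le Cs^{q-1}$. Take $s=(c/L)^{1/(q-1)}$ with $c$ small, and $L=\lceil n^{(q-1)/(3q+d-3)}\rceil$. Then $L^3\ge ns^d$, and Lemma 8(ii) gives
$$\mathcal R_n\ge cs^d/L\ge c\,n^{-(q+d-1)/(3q+d-3)}.\qquad\Box$$

Finally, $\Lambda(w,L)\le\min\{1,Lw\}$ gives $S(z)\le Cz^{-1/3}$. So $\hat{\mathcal R}_n\le Cn^{-1/3}$ for all exponents. For $p=q$, Lemma 8(iii) with $N_1=N_2$ and $a=0$ shows that this rate is sharp.
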